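# Sharp Limits of Latent Representations for Partially Observable Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for $L$-decodable POMDPs grow like a power of $|\mathcal A|^L$, so they are vacuous for continuous control. We determine what must replace this factor. Let actions lie in $[0,1]^m$. Suppose the latent representation of the last $L$ steps is Hölder of order $\beta$ in the action, and the hidden transitions are Hölder of order $\alpha\le\beta$. For $\alpha<\beta$, learning an $\varepsilon$-optimal policy from $M$ candidate models takes order $\varepsilon^{-q}\log M$ episodes, where
$$q=2+\frac m\beta\sum_{i=0}^{L-1}\Big(1-\frac\alpha\beta\Big)^i .$$
At $\alpha=\beta$, the rate for $S$ latent states acquires the factor $\min\{S,\log(1/\varepsilon)\}^{(L-1)(1+m/\beta)}$. Both effects require that the window determine only the belief, and both vanish when it determines the state. For fixed $L$, our bounds match up to constants at horizon $H=L$, and up to a polynomial in $S$ and $H$ at longer horizons.

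## 1. Introduction

A partially observable Markov decision process (POMDP) is $L$-decodable when its last $L$ steps contain all that the history says about the hidden state. Efroni et al. (2022) introduced the condition and required the window to identify the state. Zhang et al. (2024) require only that it determine the belief, which they describe as a slight generalization. Their algorithm, μLV-Rep, learns a latent representation of the window and explores with $L$ uniformly random actions. For a finite-dimensional representation, their sample bound scales as $|\mathcal A|^{2L}\log M/\varepsilon^2$, up to logarithms.

Their experiments use continuous actions, for which this bound is infinite. A natural remedy is to assume that the representation is $\beta$-Hölder in an $m$-dimensional action. Formally substituting a grid of mesh $\varepsilon^{1/\beta}$ then gives the exponent $2+2Lm/\beta$, whereas a bandit problem has exponent $2+m/\beta$. This leaves a wide gap:

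> *How much of the factor $|\mathcal A|^{2L}$ can a **smooth representation** remove?*

We answer with matching lower and upper bounds.

- We construct POMDPs with four states that force the exponent $q$ above (Section 4.1). It increases strictly with $L$ whenever $\alpha<\beta$, and equals $2+Lm/\beta$ if only the representation is assumed smooth.
- For $\alpha=\beta$, we construct POMDPs whose sample complexity at high accuracy grows like $S^{(L-1)(1+m/\beta)}$ (Section 4.1). The known bounds for finitely many actions have degree in $S$ independent of $L$.
- We show that exploration with $L$ uniform actions attains both lower bounds with no additional logarithm of $1/\varepsilon$ (Sections 4.2 and 5).
- We prove that the rate is $\varepsilon^{-2-m/\beta}\log M$ under the definition of Efroni et al. The two definitions of decodability therefore have different minimax rates (Section 5).

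## 2. Preliminaries

A POMDP $P$ has $S$ states, a finite observation space of unrestricted size, actions in $\mathcal A=[0,1]^m$, and horizon $H$. Its transitions $\mathbb P_h(\cdot|s,a)$ are continuous in $a$, and its emissions are $\mathbb O_h(\cdot|s)$. An episode is $o_0,a_0,\dots,a_{H-1},o_H$. The rewards $r_h(o_h,a_h)\in[0,1]$ are known, and $r_H$ depends only on $o_H$.

The history is $\tau_h=(o_0,a_0,\dots,o_h)$. The window is $x_h=(o_{h-L+1},a_{h-L+1},\dots,o_h)$, truncated at time $0$. A deterministic policy maps observation sequences to actions, and a general policy is a mixture of deterministic ones.

**Definition 1 (Decodability).** A POMDP is *$L$-decodable* if, on reachable histories, the belief $b(s_h|\tau_h)$ depends only on $h$ and $x_h$ (Zhang et al., 2024). It is *Dirac $L$-decodable* if these beliefs are also point masses (Efroni et al., 2022). Its *representation* is
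$$p_h(\cdot|x_h,a)=\sum_s b(s|x_h)\,\mathbb P_h(\cdot|s,a).$$

The latent variable is thus the model's own next state. Different candidate models need not give their states the same meaning.

**Definition 2 (Smoothness).** Fix $B>0$. For $\gamma>0$ let $\ell=\lceil\gamma\rceil-1$. A map from $\mathcal A$ to probability vectors is *$\gamma$-smooth* if its partial derivatives of orders $1,\dots,\ell$ have $\ell_1$ norm at most $B$, and those of order $\ell$ are $(\gamma-\ell)$-Hölder from $\ell_\infty$ to $\ell_1$ with constant $B$. Every continuous map is $0$-smooth.

A POMDP is *$(\alpha,\beta)$-smooth* if every map $a\mapsto\mathbb P_h(\cdot|s,a)$ is $\alpha$-smooth and, for reachable $x_h$, every map $a\mapsto p_h(\cdot|x_h,a)$ is $\beta$-smooth.

The representation is a mixture of transitions, so it is at least as smooth as they are. We therefore take $0\le\alpha\le\beta$ and $\beta>0$, and set
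$$\rho=1-\frac\alpha\beta,\qquad q=2+\frac m\beta\,(1+\rho+\dots+\rho^{L-1}),\qquad q_0=2+\frac m\beta .$$
Positive constants $c,C$ depend only on $(m,\alpha,\beta,B,L)$ and may change between lines.

Let $P_h^\pi$ be the law of $\tau_h$ under $\pi$. The policy $\pi\circ_t\nu$ follows $\pi$ before time $t$ and $\nu$ from then on, and $U$ plays uniform actions. We write $\mathrm{TV}$ for total variation and $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

## 3. Difficulties in Learning with Continuous Actions

With finitely many actions, importance weighting transfers accuracy from $L$ uniform actions to any policy, at cost $|\mathcal A|^L$. With continuous actions there is no density ratio. We use the following substitute.

**Definition 3 (Transfer).** Two POMDPs $P,Q$ have *$(\kappa,\Lambda)$-transfer* if, for all $\pi$ and all $0\le t\le h\le H$ with $h-t\le L$,
$$\mathrm{TV}(P_h^\pi,Q_h^\pi)^\kappa\le\Lambda\,\mathsf H^2\big(P_h^{\pi\circ_tU},Q_h^{\pi\circ_tU}\big).$$

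For a single action, local averaging gives $\kappa=q_0$. Two obstacles arise over a window.

**i)** The representation averages over the belief. A state of small posterior probability can react sharply to the action without making the representation rough.

**ii)** A hidden state can record how precisely earlier actions had to be chosen, and adjust the precision required of later ones. Many weak signals can then add up at a single action sequence.

Each obstacle leads to a lower bound.

## 4. Multi-scale Latent Locks

### 4.1. Hard Instances from Key Observations

Fix a $C^\infty$ function $\psi:\mathbb R^m\to[0,1]$ that equals $1$ for $\|x\|_\infty\le1/16$ and $0$ for $\|x\|_\infty\ge1/8$. For $\delta\le1$, the bump of width $\delta$ is $\psi_\delta(x)=\psi(x/\delta)$. Let $\eta>0$ be a small constant.

**The Common Structure.** A lock has secret keys $\theta_0,\dots,\theta_{L-1}\in[1/8,3/8]^m$ and a secret index $w\in\{1,\dots,W\}$. Its state consists of a sign $\sigma$ and a counter $n\in\{1,\dots,R\}\cup\{\bot\}$. The sign stays fixed and $\bot$ is absorbing. The dynamics use multiples $g_j^{nn'}$ of bumps, specified below.

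1. Initially $\sigma$ is uniform and $n=1$. The observation $o_0=\xi$ is uniform on $\{\xi\in\{\pm1\}^W:\xi_w=\sigma\}$.
2. At step $j<L-1$, the counter moves from $n$ to $n'$ with probability $g_j^{nn'}(a_j-\theta_j)$, and otherwise to $\bot$. The next observation is blank.
3. At step $L-1$, the next state and observation become a sign $y$, with reward $(1+y)/2$. Its mean is $0$ from $\bot$, and from $(\sigma,n)$ it is
$$\sigma\big[g_{L-1}^{n1}(a_{L-1}-\theta_{L-1})-g_{L-1}^{n1}(a_{L-1}-\theta_{L-1}-\tfrac12\mathbf 1)\big].$$

There are no other rewards, and the process then stays in a fixed state. The lock is $L$-decodable, because the window is the entire history before time $L$ and the state is known from time $L$ on. The learner sees a uniform $\xi$, chooses $a\in\mathcal A^L$, and receives a sign of mean $\xi_wf_\theta(a)$, for a function $f_\theta$ determined by the bumps.

**The Narrowing Lock.** The first observation is the following.

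- *Each step that the lock survives lowers the posterior probability of survival, so the next bump can be narrower.*

Take $R=1$ and set
$$\delta_{L-1}=(4\varepsilon/\eta^L)^{1/\beta},\quad \delta_{j-1}=\delta_j^{\rho},\quad g_0=\eta\,\delta_0^\beta\psi_{\delta_0},\quad g_j=\eta\,\delta_j^\alpha\psi_{\delta_j}\ \ (j\ge1).\tag{1}$$
The later transitions are only $\alpha$-smooth. However, $\delta_{j-1}^\beta\delta_j^\alpha=\delta_j^\beta$, so the accumulated height at step $j$ is $\eta^{j+1}\delta_j^\beta$. This is the height that a $\beta$-smooth representation permits. The keys occupy volume of order $\prod_j\delta_j^m\asymp\varepsilon^{q-2}$.

**The Counting Lock.** When $\alpha=\beta$, narrowing gains nothing. A second observation takes its place.

- *All boxes of equal volume permit the same height, and a hidden counter can superimpose $R^{L-1}$ such boxes of different shapes.*

Set
$$R=\min\Big\{\Big\lfloor\frac S2\Big\rfloor-1,\Big\lfloor\frac{\log_2(1/\varepsilon)}{2\beta L}\Big\rfloor\Big\},\qquad D=R^{L-1}.$$
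Define $\delta$ by $\eta^L\delta^{\beta L}D=4\varepsilon$, and let
$$g_j^{nn'}=\eta\,(\delta2^{n-n'})^\beta\,\psi_{\delta2^{n-n'}}.\tag{2}$$
Along each of the $D$ counter paths from $1$ back to $1$, the widths multiply to $\delta^L$. The paths' contributions add at the keys, but are nearly orthogonal in $L_2$.

**Remark (Connection to Hyperbolic Crosses):** Sums of boxes of equal volume produce the familiar logarithmic factors for functions of mixed smoothness (Dũng et al., 2018). Here they must be generated by $S$ hidden states. Our upper bound shows that the counter uses those states optimally, up to constants.

### 4.2. Learning with Uniform Exploration

Let $t_h=\max\{0,h-L\}$, and let $d_h^{Q,\pi}(s)$ be the probability that $s_{t_h}=s$ in model $Q$ under $\pi$. For each of the $J=S(H+1)$ pairs $(h,s)$, choose a policy that maximizes $d_h^{Q,\pi}(s)$. One exists by compactness. Let $\pi_Q$ be the uniform mixture of these policies.

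> **Algorithm 1.** *Input:* model class $\mathcal M$, number of episodes $N$.
>
> 1. For $k=1,\dots,N$:
>    - Let $\lambda_k(Q)$ be proportional to the square root of the likelihood of the previous episodes under $Q$.
>    - Draw $Q_k\sim\lambda_k$ and a uniform $h\in\{0,\dots,H\}$.
>    - Run one episode with $\pi_{Q_k}\circ_{t_h}U$.
> 2. Draw $k$ uniformly and return an $\varepsilon/2$-optimal policy for $Q_k$.

The algorithm serves to show that the lower bounds are sharp. We make no claim about its running time.

## 5. Theoretical Analysis

**Assumption 1 (Finite Realizable Class).** The learner knows a class $\mathcal M$ of at most $M$ POMDPs that contains the true one. Its members are $L$-decodable and $(\alpha,\beta)$-smooth, with common spaces and rewards.

Let $N^*$ be the least number of episodes with which, for every such class, some algorithm returns an $\varepsilon$-optimal policy with probability at least $2/3$.

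**Theorem 1 (Minimax Sample Complexity).** *Let $S\ge4$, $H\ge L$, $\varepsilon\le c$ and $M\ge\varepsilon^{-C}$. Define $\mathcal R$ as follows.*

| Case | Models | $\mathcal R$ |
|---|---|---|
| (a) | $\alpha<\beta$ | $\varepsilon^{-q}\log M$ |
| (b) | $\alpha=\beta$ | $\min\{S,\log(1/\varepsilon)\}^{(L-1)(1+m/\beta)}\,\varepsilon^{-q_0}\log M$ |
| (c) | Dirac $L$-decodable, any $\alpha\le\beta$ | $\varepsilon^{-q_0}\log M$ |

*Then*
$$c\,\mathcal R\le N^*\le C\,(SH)^{4q+7}\,\mathcal R,$$
*with $q$ replaced by $q_0$ in case (c). If $H=L$, then $N^*\le C\mathcal R$.*

For example, with one-dimensional actions, $\alpha=1$ and $\beta=2$, the exponent is $3-2^{-L}$. Under Dirac decodability it is $5/2$ for every $L$.

In case (b) we have $q=q_0$, so the degree $4q+7$ does not depend on $L$. For fixed $S$ and $\varepsilon\to0$, the optimal power of $S$ is therefore $(L-1)(1+m/\beta)$, up to an additive term independent of $L$.

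Appendix B proves the lower bounds. The upper bounds, in Appendix C, rest on the following inequalities.

**Proposition 2 (Transfer Inequalities).** *Any two models in the respective case have $(\kappa,\Lambda)$-transfer with:*

- *(a) $\kappa=q$ and $\Lambda=C$;*
- *(b) any $\kappa\in[q_0,q_0+1]$ and $\Lambda=C\,\Gamma^{(L-1)(\kappa-1)}$, where $\Gamma=S$ if $\kappa=q_0$ and $\Gamma=1/(\kappa-q_0)$ otherwise;*
- *(c) $\kappa=q_0$ and $\Lambda=C$.*

## 6. Related Work

For finitely many actions, Efroni et al. (2022) give upper and lower bounds proportional to $|\mathcal A|^L$. Their lower bound uses the combination lock of Krishnamurthy et al. (2016), from which our locks descend. Chen et al. (2023) give model-based bounds linear in $|\mathcal A|^L$ and in the latent rank. Guo et al. (2023) and Zhang et al. (2024) allow windows that do not identify the state, and state bounds proportional to $|\mathcal A|^{2L}$. Dobson et al. (2026) study planning under a different condition that is also called decodability.

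The closest work on continuous actions is that of Bennett et al. (2024), who replace importance weighting in low-rank MDPs by a one-step interpolation inequality. Proposition 2 is a sharp multi-step counterpart. Song et al. (2024) treat Lipschitz latent dynamics with Markovian observations. Under partial observability, Uehara et al. (2022) and Lumbreras et al. (2026) handle continuous actions through finite-dimensional embeddings. The exponent $q_0$ is the classical one from nonparametric regression and continuum-armed bandits (Stone, 1982; Kleinberg, 2004).

Several of our tools are borrowed. Mixed differences go back to Smolyak (1963), and the splitting in Lemma 6 comes from real interpolation (Bergh & Löfström, 1976). The tempered posterior follows Zhang (2006) and Agarwal & Zhang (2022). Conditioning on the state at the start of a window follows Efroni et al. (2022). Lemma 5 is a truncated second-moment argument (Ingster & Suslina, 2003), and its hidden index plays the role of the hidden expert in Chase et al. (2025).

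## 7. Conclusion

For continuous actions, a smooth representation alone reduces the factor $|\mathcal A|^{2L}$ to $\varepsilon^{-Lm/\beta}$, and no further. Smoothness of the hidden transitions replaces $L$ in this exponent by a geometric sum. When the two orders of smoothness agree, the cost of the window appears as a power of $\min\{S,\log(1/\varepsilon)\}$. We have not determined how the constants depend on $L$, or the best polynomial in $S$ and $H$ at long horizons.

## Appendix A. Technical Background

The likelihood ratio of two models on a trajectory does not depend on the policy. Hence, under a mixture of policies, $\mathrm{TV}$ and $\mathsf H^2$ are the averages of their values under the components. By Jensen's inequality, it suffices to prove transfer for deterministic $\pi$. The case $h=t$ follows from $\mathrm{TV}^2\le2\mathsf H^2$.

**Lemma 3 (Local Averages).** *For each $a\in\mathcal A$ there are disjoint cubes $E_k\subset\mathcal A$, $k\ge0$, of volume $4^{-m}2^{-mk}$ and within distance $2^{-k}$ of $a$. There are also signed measures $K_k^a$ of total mass $1$, with $|K_k^a|\le C\,\mathrm{Unif}(E_k)$, such that*
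$$\Big\|\int f\,dK_k^a-f(a)\Big\|_1\le C2^{-\gamma k}$$
*for every $\gamma$-smooth $f$ with $\gamma\in\{\alpha,\beta\}$.*

*Proof.* Let $e_i=1$ if $a_i\le1/2$, and $e_i=-1$ otherwise. Let $E_k$ be the image of $(1/4,1/2]^m$ under $z\mapsto(a_i+2^{-k}e_iz_i)_i$. On polynomials of degree less than $\beta$, evaluation at $0$ is integration over $(1/4,1/2]^m$ against a fixed polynomial, by the Riesz representation theorem. Push this signed measure forward to obtain $K_k^a$. The bound follows from Taylor's theorem, and is trivial for $\gamma=0$. ∎

## Appendix B. Formal Proof of the Lower Bounds

Let $\delta_{\min}$ be the smallest width used by a lock. Let $\Theta$ be the set of key sequences whose coordinates lie on the grid $\{1/8+i/(4G):0\le i<G\}$, where $G=\lceil1/\delta_{\min}\rceil$. For uniform $\theta\in\Theta$, any $x\in\mathbb R^m$ and any width $\delta'$ in use,
$$\Pr\big[\psi_{\delta'}(x-\theta_j)\ne0\big]\le(2\delta')^m.\tag{3}$$
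For small $\varepsilon$, all widths in both locks lie in $[\varepsilon^C,1]$. In particular $|\Theta|\le\varepsilon^{-C}$.

### B.1. Cases (a) and (c)

By scaling, the derivative and Hölder bounds of order $\gamma$ for $\delta^\gamma\psi_\delta$ hold with a constant independent of $\delta\le1$. Since also $\delta_0^\beta\le\delta_0^\alpha$, the transitions in (1) are $\alpha$-smooth for small $\eta$.

Given the history and $a_j$, the sign is $\xi_w$. For $j<L-1$, the probability of surviving step $j$ is
$$\eta^{j+1}\delta_j^\beta\prod_{i\le j}\psi_{\delta_i}(a_i-\theta_i).$$
At the last step the same formula, with the last bump replaced by a difference of two bumps, gives $f_\theta$. So the representation is $\beta$-smooth.

The two final bumps have disjoint supports, so $f_\theta$ has maximum $4\varepsilon$ and minimum $-4\varepsilon$. By (3), for every $a$,
$$\mathbb E_\theta f_\theta(a)^2\le C\varepsilon^2\prod_j\delta_j^m\le C\varepsilon^q.$$
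Take $W=\lfloor M/|\Theta|\rfloor$, which is at least $\sqrt M$. Lemma 5 gives $N^*\ge c\,\varepsilon^{-q}\log M$.

The same lock with a single action is Dirac decodable, since $o_0$ and $o_1$ determine $s_0$ and $s_1$. This proves the lower bound in case (c). ∎

### B.2. Case (b)

We first check smoothness. Let $\delta_k=\delta'2^{-k}$ with $\delta'\le1$, and consider the $\ell_1$-valued map $(\delta_k^\beta\psi_{\delta_k})_{k\ge0}$. Its derivatives of order at most $\ell=\lceil\beta\rceil-1$ are bounded by geometric series. For the Hölder condition there are two cases.

- If $\beta-\ell<1$, the increment of an $\ell$-th derivative over distance $z$ is at most $C\sum_k\delta_k^{\beta-\ell}\min\{1,z/\delta_k\}\le Cz^{\beta-\ell}$.
- If $\beta-\ell=1$, the derivatives of order $\beta$ of the coordinates are uniformly bounded. They vanish outside the disjoint shells $\delta_k/16<\|x\|_\infty<\delta_k/8$. Hence the $\ell$-th derivatives are Lipschitz in $\ell_1$.

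Adding the coordinate $\bot$ at most doubles these bounds. For small $\eta$, (2) therefore defines probability vectors and $\beta$-smooth transitions. The representation is a mixture of these transitions, so it is $\beta$-smooth too. The lock uses $2(R+1)\le S$ states.

A counter path $1=n_0,n_1,\dots,n_L=1$ is determined by its increments $k_j=n_{j+1}-n_j$, which sum to zero. It contributes to $f_\theta$ a product of bumps of widths $\delta2^{-k_j}$, with total height $4\varepsilon/D$. Thus $f_\theta$ again has extreme values $\pm4\varepsilon$.

For two paths, $\sum_j\max\{k_j,k_j'\}=\|k-k'\|_1/2$. By (3), both contribute at a given $a$ with probability at most $C\delta^{mL}2^{-m\|k-k'\|_1/2}$. Summing over $k'\in\mathbb Z^L$ and then over the $D$ paths $k$ gives
$$\mathbb E_\theta f_\theta(a)^2\le C(\varepsilon/D)^2\,D\,\delta^{mL}\le C\,\varepsilon^{q_0}D^{-(1+m/\beta)}.$$
Since $R\ge c\min\{S,\log(1/\varepsilon)\}$, Lemma 5 with the same choice of $W$ completes the proof. ∎

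## Appendix C. Formal Proof of the Upper Bounds

### C.1. Proposition 2(a)

Fix a deterministic $\pi$, and let $\sigma^2$ be the squared Hellinger distance in Definition 3. Number the actions from time $t$ onward as $a_0,a_1,\dots$. Each is a function of the observations that precede it. We treat $h-t=L$, since a shorter block yields a sub-sum of (6) below.

Put $\mu_0^a=K_0^a$ and $\mu_k^a=K_k^a-K_{k-1}^a$. Then $|\mu_k^a|\le C\nu_k^a$ for a probability measure $\nu_k^a$ with density at most $C2^{mk}$. Let $P(o|u)$ be the probability of $o=o_{0:h}$ when $\pi$ is used before time $t$ and the actions $u$ are used afterwards. For $k\in\{0,1,\dots\}^L$ define
$$P_k(o)=\int P(o|u)\prod_j\mu_{k_j}^{a_j(o)}(du_j).$$
By continuity, the sums of $P_k(o)$ over growing cubes of indices converge to the probability of $o$ under $\pi$. We bound these terms in two ways.

*Smoothness bound.* For each $j$, set $\phi_j(k)=\beta k_j+\alpha\sum_{i>j}k_i$. We claim that
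$$\|P_k\|_1\le C2^{-\phi_j(k)}.\tag{4}$$
Compute $P_k$ by the forward recursion for state vectors, and track the sum of their $\ell_1$ norms over observation sequences.

Before action $j$, dominate the signed measures by the measures $C\nu_{k_i}^{a_i}$. Up to a constant, this is an average over the histories of a randomized policy. For each such history, the next state has law $p(\cdot|x,u_j)$. Integrating it against $\mu_{k_j}^{a_j}$ leaves norm at most $C2^{-\beta k_j}$.

Each later action $i$ applies the integral of a transition matrix against $\mu_{k_i}^{a_i}$. This matrix has $\ell_1$ operator norm at most $C2^{-\alpha k_i}$. Emissions preserve the total norm, which proves (4). The same bound holds for $Q$.

*Statistical bound.* Under the policy that draws $u_j\sim\nu_{k_j}^{a_j}$, the squared Hellinger distance between the models is at most $C2^{m|k|}\sigma^2$, where $|k|=\sum_jk_j$. Also $\|P_k-Q_k\|_1$ is at most $C$ times the total variation under this policy. Hence
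$$\|P_k-Q_k\|_1\le C2^{m|k|/2}\sigma.\tag{5}$$

Together, (4) and (5) give
$$\mathrm{TV}(P_h^\pi,Q_h^\pi)\le C\sum_k\min\big\{2^{-\max_j\phi_j(k)},\,2^{m|k|/2}\sigma\big\}.\tag{6}$$
We may assume $\sigma>0$. Comparing coefficients of each $k_i$ shows that
$$\sum_j\rho^j\phi_j(k)=\beta|k|.$$
Define $n$ by $2^{-n}=\sigma^{2/q}$, and put $y_j=\phi_j(k)-n$. The summand in (6) then equals $2^{-n}2^{-\Psi(y)}$, where
$$\Psi(y)=\max\Big\{\max_jy_j,\ -\frac m{2\beta}\sum_j\rho^jy_j\Big\}.$$
Since $\rho>0$, the function $\Psi$ is positive away from $0$. It is continuous and positively homogeneous, so $\Psi(y)\ge c\|y\|_1$.

The linear map $k\mapsto\phi(k)$ is triangular and invertible. Thus the vectors $y$ are distinct points of a translate of a fixed lattice, and $\sum_k2^{-\Psi(y)}\le C$. So (6) is at most $C\sigma^{2/q}$. ∎

### C.2. Proposition 2(b)

Put $\vartheta=2/\kappa$. Form the disjoint union of the two models, which has $2S$ states. Consider the last $j$ actions before time $h$, together with the observations $o_{h-j:h}$.

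For a real vector $v$ on the states at time $h-j$, let $F_v(o|u)$ be the probability of these observations given actions $u$, extended linearly in the initial law $v$. For $b\ge0$ whose support contains that of $v$, define
$$\|v\|_{(j)}=\sup_\pi\sum_o|F_v(o|\pi(o))|,\qquad\chi_j(v;b)^2=\int\sum_o\frac{F_v(o|u)^2}{F_b(o|u)}\,du,$$
with $0/0=0$. Both are seminorms in $v$. We prove by induction on $j\ge1$ that
$$\|v\|_{(j)}\le\Lambda_j\,\chi_j(v;b)^{\vartheta}\,\|b\|_1^{\vartheta/2}\,\|v\|_1^{1-\vartheta},\qquad\Lambda_j=C^j\,\Gamma^{(j-1)(1-1/\kappa)}.\tag{7}$$

*Reduction to one action.* Split $v$ and $b$ according to the first observation. The quantities $\|v\|_{(j)}$, $\chi_j^2$, $\|b\|_1$ and $\|v\|_1$ are additive under this splitting. By Hölder's inequality it suffices to treat one piece, and by homogeneity we may assume $\|v\|_1=\|b\|_1=1$.

Let $v(u)$ and $b(u)$ be the images of these vectors under the transition with action $u$, and put $\sigma^2=\int\chi_{j-1}(v(u);b(u))^2du$. We must show that $\|v(a)\|_{(j-1)}\le\Lambda_j\sigma^\vartheta$ for every $a$.

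Apply Lemma 3 at $a$. Let $v_k=\int v(u)\,K_k^a(du)$, and let $b_k$ be the average of $b(u)$ over $E_k$. Let $e_k^2$ be the part of the integral $\sigma^2$ over $E_k$, so that $\sum_ke_k^2\le\sigma^2$. The vector
$$\bar b=b(a)+\sum_k|b_k-b(a)|$$
dominates every $b_k$. It has $\|\bar b\|_1\le C$, because $\|b_k-b(a)\|_1\le C2^{-k\min\{\beta,1\}}$.

On vectors supported within the support of $\bar b$, set $N_0=\chi_{j-1}(\cdot\,;\bar b)$ and $N_1=\|\cdot\|_1$. By Cauchy–Schwarz, $F_{v_k}^2$ is at most $CF_{b_k}$ times the average of $F_{v(u)}^2/F_{b(u)}$ over $E_k$. Consequently
$$N_0(v_k)\le C2^{mk/2}e_k,\qquad N_1(v_k-v(a))\le C2^{-\beta k}.\tag{8}$$

*Base case.* We have $\|\cdot\|_{(0)}\le\min\{CN_0,N_1\}$. Hence (8) gives
$$\|v(a)\|_{(0)}\le C\min\Big\{1,\ \inf_k\big(2^{mk/2}\sigma+2^{-\beta k}\big)\Big\}\le C\sigma^\vartheta.$$

*Inductive step.* Take a norming functional for $v(a)$ and rescale it using the induction hypothesis. This gives a linear functional $y$ with
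$$|y|\le N_0^\vartheta N_1^{1-\vartheta},\qquad\|v(a)\|_{(j-1)}\le C\Lambda_{j-1}\,y(v(a)).$$
Write $v(a)=\sum_kz_k$, where $z_0=v_0$ and $z_k=v_k-v_{k-1}$. If $\sigma=0$, every $y(z_k)$ vanishes. Otherwise put
$$\sigma_k=\max\Big\{2^{-\beta k}\sigma,\ \max_{i\le k}2^{-\beta(k-i)}e_i\Big\}.$$
Then $\sum_k\sigma_k^2\le C\sigma^2$ and $\sigma_{k+1}\ge2^{-\beta}\sigma_k$. By (8), $N_0(z_k)\le C2^{mk/2}\sigma_k$ and $N_1(z_k)\le C2^{-\beta k}$.

Let $w_k=z_k/(C\sigma_k^\vartheta)$. Then
$$|y(w_k)|\le2^{-\beta k(1-q_0/\kappa)}\le1.$$
If $\kappa>q_0$, summing the geometric series gives $\sum_k|y(w_k)|\le C\Gamma$.

If $\kappa=q_0$, put $t_k=2^{(\beta+m/2)k}\sigma_k$. Then $t_{k+1}\ge\sqrt2\,t_k$. Since $\vartheta(\beta+m/2)=\beta$, we also have $N_0(w_k)\le t_k^{1-\vartheta}$ and $N_1(w_k)\le t_k^{-\vartheta}$. Lemma 6 gives $\sum_k|y(w_k)|\le CS=C\Gamma$.

In both cases, Hölder's inequality yields
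$$\sum_k|y(z_k)|\le C\Big(\sum_k\sigma_k^2\Big)^{1/\kappa}\Big(\sum_k|y(w_k)|\Big)^{1-1/\kappa}\le C\sigma^\vartheta\,\Gamma^{1-1/\kappa}.$$
This proves (7).

*Conclusion.* For each prefix $o_{0:t-1}$, let $b^P$ and $b^Q$ list the joint probabilities, under $\pi$, of that prefix and $s_t$. Apply (7) with $j=h-t$, $b=(b^P,b^Q)$ and $v=(b^P,-b^Q)$, and sum over prefixes using Hölder's inequality. The $\ell_1$ norms sum to $2$. The terms $\chi_j^2$ sum to at most $4\mathsf H^2$, because $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$. ∎

### C.3. Proposition 2(c)

Let $s,s'$ be states at time $h-j$, decoded from reachable histories of $P$ and $Q$ respectively. Their transitions equal the representations at those histories, so they are $\beta$-smooth.

Let $e_j$ be the largest total variation, over policies, between the next $j$ steps from $s$ and from $s'$. Let $\mathsf h_j$ be the squared Hellinger distance between these steps under uniform actions. We show by induction that $e_j^{q_0}\le C\mathsf h_j$ for all such pairs. The case $j=1$ is Section C.1 with $L=1$ and $\alpha=0$.

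For $j\ge2$, fix the first action $a$ and put $\mu(o)=\min\{P(o|s,a),Q(o|s',a)\}$. Consider only observations with $\mu(o)>0$. Each determines next states $s_o,s_o'$. Let $e(o)$ be the value of $e_{j-1}$ for that pair. By coupling, the total variation of any policy that starts with $a$ is at most
$$e_1+\sum_o\mu(o)e(o).\tag{9}$$

Let $f_o(u)=\mathbb P(s_o|s,u)\,\mathbb O(o|s_o)$ in model $P$, and define $f_o'$ likewise in $Q$. Whenever both are positive, Dirac decodability forces the next states after $(u,o)$ to be $s_o,s_o'$. The chain rule for the Hellinger affinity and the induction hypothesis give
$$\mathsf h_j\ge\mathsf h_1+c\sum_oe(o)^{q_0}\int\min\{f_o,f_o'\}\,du.\tag{10}$$

To bound the integrals, take a cube in $\mathcal A$ of side $\delta$ that contains $a$. On it, the total error in replacing all $f_o,f_o'$ by their Taylor polynomials at $a$ is at most $C\delta^\beta$.

For polynomials $g,g'$ of degree less than $\beta$, the average of $\min\{|g|,|g'|\}$ over a cube is at least $c\min\{\|g\|_\infty,\|g'\|_\infty\}$. Indeed, after rescaling, this average is a positive continuous function on the compact set of pairs of norm one.

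For any set $A$ of observations, choosing $\delta=c\,\mu(A)^{1/\beta}$ therefore gives
$$\sum_{o\in A}\int\min\{f_o,f_o'\}\,du\ge\delta^m\big(c\mu(A)-C\delta^\beta\big)\ge c\,\mu(A)^{q_0-1}.$$
Apply this in (10) with $A_z=\{o:e(o)>z\}$. We obtain $z^{q_0}\mu(A_z)^{q_0-1}\le x^{q_0}$, where $x=C\mathsf h_j^{1/q_0}$. Hence
$$\sum_o\mu(o)e(o)=\int_0^\infty\mu(A_z)\,dz\le\int_0^\infty\min\big\{1,(x/z)^{q_0/(q_0-1)}\big\}\,dz=q_0x.$$
With (9) and $\mathsf h_1\le\mathsf h_j$, this completes the induction.

Finally, condition on $\tau_t$ and take $j=h-t$. The two distances in Definition 3 satisfy
$$\mathrm{TV}\le\mathrm{TV}(P_t^\pi,Q_t^\pi)+\sum_{\tau_t}\min\{P_t^\pi,Q_t^\pi\}\,e_j,\qquad\mathsf H^2=\mathsf H^2(P_t^\pi,Q_t^\pi)+\sum_{\tau_t}\sqrt{P_t^\pi Q_t^\pi}\;\mathsf h_j.$$
The claim follows from $\mathrm{TV}^2\le2\mathsf H^2$ and Jensen's inequality. ∎

### C.4. From Transfer to Learning

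**Lemma 4 (Learning Guarantee).** *Suppose that all pairs in $\mathcal M$ have $(\kappa,\Lambda)$-transfer. Algorithm 1 succeeds with probability at least $2/3$ when*
$$N\ge18J^3(16J^4/\varepsilon)^\kappa\Lambda\log M.$$
*If $H=L$, then $N\ge3\big(4(H+1)/\varepsilon\big)^\kappa\Lambda\log M$ suffices.*

*Proof.* Let $P$ be the true model. It is enough that the selected model $Q$ satisfy
$$\sup_\pi\mathrm{TV}(P_H^\pi,Q_H^\pi)\le\frac{\varepsilon}{4(H+1)}.\tag{11}$$

*Estimation.* Let $\Phi_k$ be the sum, over $Q\in\mathcal M$, of the square root of the likelihood ratio of $Q$ to $P$ on the first $k-1$ episodes. Then $\Phi_1\le M$ and $\Phi_{N+1}\ge1$. Apply $\log x\le x-1$ to $\Phi_{k+1}/\Phi_k$, take expectations, and sum. For uniform $k$ and $h$, and independent $Q,Q'\sim\lambda_k$, this gives
$$\mathbb E\,\mathsf H^2\big(P_H^{\pi_{Q'}\circ_{t_h}U},Q_H^{\pi_{Q'}\circ_{t_h}U}\big)\le\frac{\log M}N.\tag{12}$$
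If $H=L$, then every $t_h$ is $0$, and (11) follows from transfer and Markov's inequality. We turn to general $H$.

*Errors on windows.* Let $g_h$ be the total variation between the conditional laws of $o_h$ in $P$ and $Q$. Fix these laws arbitrarily at unreachable windows. By decodability, $g_h$ depends only on the observations and actions from time $t_h$ to time $h-1$. Stepwise coupling and the triangle inequality give, respectively,
$$\mathrm{TV}(P_h^\pi,Q_h^\pi)\le\sum_{i\le h}\mathbb E^{P,\pi}g_i,\qquad\mathbb E^{P,\pi}g_h\le2\,\mathrm{TV}(P_h^\pi,Q_h^\pi).$$
Let $G_h^P(s)$ be the supremum of $\mathbb E^{P,\nu}[g_h\mid s_{t_h}=s]$ over policies $\nu$ that start at time $t_h$. Conditioning on the past and on $s_{t_h}$ yields
$$\mathrm{TV}(P_h^\pi,Q_h^\pi)\le\sum_{i\le h}\sum_sd_i^{P,\pi}(s)\,G_i^P(s),\tag{13}$$
$$d_h^{P,\pi}(s)\,G_h^P(s)\le2\sup_\nu\mathrm{TV}\big(P_h^{\pi\circ_{t_h}\nu},Q_h^{\pi\circ_{t_h}\nu}\big).\tag{14}$$
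Both inequalities also hold with $P$ and $Q$ exchanged.

Put $X_{h,s}(Q)=d_h^{P,\pi_Q}(s)$ and $Y_{h,s}(Q)=G_h^P(s)$. Use (13) in $Q$, the bound $d_h^{Q,\pi}\le Jd_h^{Q,\pi_Q}$, and (14) in $Q$. Then use (13) in $P$, noting that $\nu$ does not affect the states at times $t_i\le t_h$. For every $\pi$ we get
$$\begin{aligned}\mathrm{TV}(P_H^\pi,Q_H^\pi)&\le2J^2\max_h\sup_\nu\mathrm{TV}\big(P_h^{\pi_Q\circ_{t_h}\nu},Q_h^{\pi_Q\circ_{t_h}\nu}\big)\\&\le2J^3\max_{h,s}X_{h,s}(Q)\,Y_{h,s}(Q).\end{aligned}$$
So (11) holds if all these products are at most $\omega=\varepsilon/(8J^4)$.

*Decoupling.* Fix $(h,s)$. By (14), transfer, data processing, (12) and Markov's inequality,
$$\Pr\big[X(Q')Y(Q)>\omega\big]\le(2/\omega)^\kappa\Lambda J\,\frac{\log M}N\le\frac1{18J^2}.$$
If $X(Q)Y(Q)$ and $X(Q')Y(Q')$ both exceed $\omega$, then so does one of the two cross products. Conditional independence, symmetry and Jensen's inequality therefore give
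$$\Pr\big[X(Q)Y(Q)>\omega\big]^2\le2\Pr\big[X(Q')Y(Q)>\omega\big]\le\frac1{9J^2}.$$
A union bound over the $J$ pairs finishes the proof. ∎

The upper bounds of Theorem 1 follow from Lemma 4 and Proposition 2. In case (b), take $\kappa=q_0$ if $S\le\log(1/\varepsilon)$. Otherwise take $\kappa=q_0+1/\log(1/\varepsilon)$, for which $\varepsilon^{-\kappa}=e\,\varepsilon^{-q_0}$ and $\Gamma^{\kappa-q_0}\le e$. ∎

## Appendix D. Technical Lemmas

**Lemma 5 (Testing).** *Let $\varepsilon\le1/4$ and $0<\iota\le1$. Let $\{f_\theta\}_{\theta\in\Theta}$ be a finite family of functions with maximum $4\varepsilon$ and minimum $-4\varepsilon$, such that $\mathbb E_\theta f_\theta(a)^2\le\iota$ for every $a$.*

*In environment $(\theta,w)$, the learner sees a uniform $\xi\in\{\pm1\}^W$, chooses $a$, and observes a sign $y$ of mean $\xi_wf_\theta(a)$, with reward $(1+y)/2$. If $W\ge C/\iota$, then any algorithm that uses $N\le\log W/(200\iota)$ episodes fails, in some environment, to return an $\varepsilon$-optimal policy with probability at least $1/2$.*

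*Proof.* Fix $\theta$. A policy is $\varepsilon$-optimal for $(\theta,w)$ only if $\mathbb E[\xi_wf_\theta(a)]\ge2\varepsilon$. By Bessel's inequality, a given policy achieves this for at most four values of $w$.

Let $\Pr_0$ be the law of the interaction when every $y$ is a fair sign. We may assume $N\ge1$. Put $\lambda=\frac12\log W$ and $T=2\log(200N)\le4\log W$. Let $f_i$ be the value of $f_\theta$ at the actions of episode $i$. Define
$$Z_{0,w}=1,\qquad Z_{i,w}=Z_{i-1,w}\big(1+I_i\,y_i\,\xi_w^i\,f_i\big),$$
where $I_i$ indicates that, for all $j\le i$,
$$\sum_{l\le j}f_l^2\le\lambda\qquad\text{and}\qquad\Big(\sum_wZ_{j-1,w}\,\xi_w^j\Big)^2\le T\sum_wZ_{j-1,w}^2.$$
The indicator $I_i$ is determined before $y_i$ is drawn. On $\{I_N=1\}$, the variable $Z_{N,w}$ is the likelihood ratio of $(\theta,w)$ to $\Pr_0$.

By Markov's inequality, the first condition fails with probability at most $N\iota/\lambda\le0.01$, on average over $\theta$. The context $\xi^j$ is independent of the past. So by Hoeffding's inequality, the second condition fails with probability at most $2Ne^{-T/2}=0.01$.

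The process $Z_{i,w}^2/\prod_{j\le i}(1+I_jf_j^2)$ is a martingale under $\Pr_0$. Hence $\mathbb E_0Z_{N,w}^2\le e^\lambda=\sqrt W$. For $\bar Z=W^{-1}\sum_wZ_{N,w}$, orthogonality of martingale increments gives
$$\mathbb E_0(\bar Z-1)^2\le\frac T{W^2}\sum_{w,i}\mathbb E_0\big[I_if_i^2Z_{i-1,w}^2\big]=\frac T{W^2}\sum_w\big(\mathbb E_0Z_{N,w}^2-1\big)\le\frac T{\sqrt W}.$$

Let $A_w$ indicate that the output is $\varepsilon$-optimal for $(\theta,w)$, so that $\sum_wA_w\le4$. By Cauchy–Schwarz, the failure probability averaged over $w$ is at least
$$\mathbb E_0[I_N\bar Z]-\frac1W\sum_w\mathbb E_0[Z_{N,w}A_w]\ \ge\ \Pr\nolimits_0[I_N=1]-(\sqrt T+2)\,W^{-1/4}.$$
Its average over $\theta$ is at least $0.98-(\sqrt T+2)W^{-1/4}$. This exceeds $1/2$ when $W$ is larger than an absolute constant. ∎

**Lemma 6 (Counting Scales in Finite Dimension).** *Let $N_0,N_1$ be seminorms on a space of dimension $d$, let $0<\vartheta<1$, and let $y$ be a linear functional with $|y|\le N_0^\vartheta N_1^{1-\vartheta}$. Suppose that, for all $k\ge0$,*
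$$t_{k+1}\ge\sqrt2\,t_k>0,\qquad N_0(w_k)\le t_k^{1-\vartheta},\qquad N_1(w_k)\le t_k^{-\vartheta}.$$
*Then $\sum_k|y(w_k)|\le C_\vartheta\,d$.*

*Proof.* Set $t_i=2^{i/2}t_0$ for $i<0$. The weighted AM–GM inequality gives $|y|\le t_i^{\vartheta-1}N_0+t_i^\vartheta N_1$ for each $i\in\mathbb Z$. Apply the Hahn–Banach theorem on the diagonal of the product space. It yields a linear functional $y_i$ with $|y_i|\le t_i^{\vartheta-1}N_0$ and $|y-y_i|\le t_i^\vartheta N_1$.

With $\omega=2^{-\min\{\vartheta,1-\vartheta\}/2}$, it follows that
$$|y_i(w_k)|\le\omega^{i-k}\quad(i\ge k),\qquad|(y-y_i)(w_k)|\le\omega^{k-i}\quad(i\le k).$$
The matrix $Z_{ik}=(y_i-y_{i+1})(w_k)$ thus satisfies $|Z_{ik}|\le2\omega^{|i-k|-1}$ and $\sum_iZ_{ik}=y(w_k)$. Its rank is at most $d$.

The two matrices with entries $\omega^{\pm(i-k)/2}Z_{ik}$ are obtained by rescaling rows and columns, so they also have rank at most $d$. Their absolute row and column sums are at most $C_\vartheta$. Their operator norms are therefore at most $C_\vartheta$, and their trace norms are at most $C_\vartheta d$.

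The trace norm bounds the absolute sum along any diagonal. Hence $\sum_k|Z_{k+l,k}|\le C_\vartheta\,d\,\omega^{|l|/2}$ for every $l\in\mathbb Z$. Summing over $l$ proves the lemma. ∎
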